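# Beyond the Pacing Benchmark in Constrained Bandits: Rolling Over Unspent Budget Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slivkins, Zhou, Sankararaman and Foster obtain $\tilde O(\sqrt{ST})$ regret for bandits with linear constraints over $T$ rounds with $S$ environment switches. Their *pacing benchmark* solves a linear program in each round with a $1/T$ share of the budget, and forfeits whatever it leaves unspent. We ask whether the guarantee survives if the benchmark keeps this budget for the remaining rounds. The resulting *rollover benchmark* uses no information about the future. Nevertheless, with three resources and linear programs of condition number $L$, its minimax regret is $\tilde\Theta(\min\{L^S\sqrt T,\,T\})$ for every fixed $S\ge1$. With $\log T$ switches it is $T^{1-\Theta(1/L)}$, already for two resources. The lower bounds hold with four arms, full feedback and known switch times. The upper bounds hold for contextual bandits with regression oracles. With a single resource, the exponential growth disappears.

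## 1 Introduction

**Our scope.** We study *contextual bandits with linear constraints* (CBwLC), as formulated by Slivkins et al. (2024). An algorithm repeatedly sees a context and picks one of $K$ arms, which yields a reward and consumes $d$ resources. Each resource has a packing or covering constraint with budget $B$. Our focus is their *switching environment*, in which the distribution of contexts and outcomes changes $S$ times.

Here the choice of benchmark is the central issue. The optimum in hindsight knows whether to spend now or save for later, and a single switch forces linear regret against it (Immorlica et al., 2022). Slivkins et al. instead compete with the *pacing benchmark*, which plays optimally in each round subject to a budget of $B/T$ for that round. They attribute their vanishing regret to the fact that this benchmark does not plan for the future.

However, pacing gives up more than planning. It also throws away any budget it does not use. The usual remedy is to replace $B/T$ with the remaining budget divided by the remaining time. We call the result the *rollover benchmark*. It is at least as large as the pacing benchmark, can exceed it by $\Omega(T)$, and coincides with it when there are no switches. Its decisions depend only on the current and past distributions. Can the guarantees for pacing be improved to hold against rollover?

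**Our contributions.** They cannot, and we determine by how much they fail. The answer depends on a condition number. We call an instance *$L$-stable* if, in each linear program that the benchmark solves, every $\varepsilon$-approximate solution consumes within $L\varepsilon$ of the exact solution. The table gives the minimax regret for constant $K$ and $d$, a constant Slater margin, and $B=\Theta(T)$.

| Benchmark and instances | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Pacing (Slivkins et al., 2024) | $\tilde O(\sqrt{ST})$ | $\tilde O(\sqrt{ST})$ | $\tilde O(\sqrt{ST})$ |
| Rollover, $L$-stable, fixed $S\ge 1$, $L^S\le\sqrt T$ | $\tilde O(L\sqrt T)$ | $\Omega(L^{S-1}\sqrt T)$, $\tilde O(L^S\sqrt T)$ | $\tilde\Theta(L^S\sqrt T)$ |
| Rollover, $L$-stable, $S=\lceil\log_2T\rceil$ | $\tilde O(L\sqrt T)$ | $T^{1-\Theta(1/L)}$ | $T^{1-\Theta(1/L)}$ |
| Rollover, no stability, fixed $S\ge1$ | $\tilde\Theta(T^{2/3})$ | $\Theta(T)$ | $\Theta(T)$ |

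Our main result is the lower bound in the two middle rows. One extra unit of a binding resource can change the optimal use of the other resources by $\Theta(L)$ units. Pacing discards this change. Rollover carries it past the next switch, where one of those other resources binds, and the change is multiplied by $\Theta(L)$ again. Thus, an undetectable perturbation at the start determines which resource the benchmark has saved at the end.

Showing that the benchmark is hard to track is not enough, because an algorithm might outperform a myopic benchmark by planning ahead. We rule this out by making all useful arms equally good at one fixed resource price until the last switch.

For the upper bounds, we use a primal-dual algorithm whose spending targets never decrease. Monotonicity ensures that errors are amplified only once per switch, even though the algorithm never locates the switches.

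**Special cases.** With one resource, errors add up rather than multiply. Rollover is then attainable without stability, at rate $T^{2/3}$. This has a cost: any algorithm with $\tilde O(\sqrt T)$ regret in the stochastic environment, including LagrangeCBwLC of Slivkins et al., has $\tilde\Omega(T)$ regret against rollover on some instance with one switch.

### 1.1 Additional background and related work

**Impossibility results.** The linear lower bounds of Mannor et al. (2009), Balseiro and Gur (2019) and Immorlica et al. (2022) use benchmarks chosen in hindsight. Our obstacle is statistical: an algorithm that is told the current distribution can simply play the rollover benchmark. We do borrow their final step, in which two possible futures value savings differently. Exponential amplification of errors also appears in imitation learning (Simchowitz et al., 2025), in a different model.

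**Benchmarks near pacing.** Gaitonde et al. (2023) use a pacing benchmark for online bidding. Liakopoulos et al. (2019) require feasibility over windows. Braverman et al. (2025, 2026) compete with strategies whose spending is close to a baseline pattern, in Earth Mover's or Kolmogorov distance. Stradi et al. (2025) allow any spending plan that is supplied in advance. These results do not cover rollover, whose plan is unknown to the algorithm and can deviate from uniform spending by $\Omega(T)$. Liu et al. (2022) compete with the dynamic optimum, with bounds that need not vanish after one large switch.

**Re-solving.** Re-solving a linear program with the remaining budget is a classical algorithm (Jasin and Kumar, 2012), also used for contextual bandits with knapsacks (e.g., Xu, 2026). We are not aware of earlier regret bounds that take it as the *benchmark* in a changing environment.

**Techniques.** Our algorithm combines virtual queues (Yu et al., 2017) with SquareCB (Foster and Rakhlin, 2020), as do Guo and Liu (2024) and Sarkar and Sinha (2026). What we add is the moving target and its analysis. The $T^{2/3}$ rate for one resource arises for the same reason as in bandits with cost subsidy (Sinha et al., 2021), and Proposition 6.1 adapts their lower bound.

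### 1.2 Organization

Section 2 defines the benchmark. Section 3 states the main result, and Section 4 proves the lower bound. Section 5 gives the algorithm and the upper bound. Section 6 treats a single resource.

## 2 Model and preliminaries

**CBwLC with switches.** In each round $t\in[T]$ the algorithm sees a context $x_t$ from a finite (arbitrarily large) set and chooses an arm $a_t\in[K]$. It observes a reward $r_t\in[0,1]$ and consumptions $c_{t,i}\in[-1,1]$, $i\in[d]$. Resource $i$ has a sign $\sigma_i$, equal to $+1$ for packing and $-1$ for covering. We do not count time as a resource. Given the budget $B\in[0,T]$, define the *net consumption* and the *violation* by
$$g_{t,i}:=\sigma_i\,(c_{t,i}-B/T)\in[-2,2],\qquad V_i(T):=\textstyle\sum_{t}g_{t,i}.$$
The total reward is $\mathrm{Rew}=\sum_t r_t$. A *null arm* has zero reward and zero consumption.

The $S$ switches split $[T]$ into intervals $I_1,\dots,I_{S+1}$. Rounds are independent. Within each interval, the context and the outcomes of all arms have a fixed joint distribution. The intervals and distributions are chosen in advance. Write
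$$n_j=|I_j|,\qquad N_j=n_j+\dots+n_{S+1},\qquad \theta_j=n_j/N_j .$$

**Linear relaxation.** A policy maps contexts to arms. For a distribution $D$ over policies, let $\bar r_j(D)$ and $\bar g_j(D)\in\mathbb R^d$ be its expected reward and net consumption in a round of $I_j$. For an *allowance* $b\in\mathbb R^d_+$, let
$$\mathrm{LP}_j(b):\qquad \text{maximize }\ \bar r_j(D)\quad\text{subject to}\quad \bar g_j(D)\le b,$$
and let $\phi_j(b)$ be its value. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

We assume Slater's condition: for a known $\rho\in(0,1]$, each interval has some $D$ with $\bar g_j(D)\le-\rho\mathbf 1$. (In the notation of Slivkins et al., $\rho=\zeta B/T$.) Mixing an optimal solution with this $D$, at weight $\|b-b'\|/(\|b-b'\|+\rho)$, shows that
$$|\phi_j(b)-\phi_j(b')|\le\|b-b'\|/\rho\qquad\text{for all } b,b'\ge0.\tag{2.1}$$

**Benchmarks.** The pacing benchmark is $\mathrm{Opt}_{\rm pace}=\sum_jn_j\phi_j(0)$. The rollover benchmark tracks its *savings* $y_j\in\mathbb R^d$, starting from $y_1=0$:
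$$b_j=y_j/N_j,\qquad D_j^*\text{ is optimal for }\mathrm{LP}_j(b_j),\qquad y_{j+1}=y_j-n_j\,\bar g_j(D^*_j).\tag{2.2}$$
Ties are broken arbitrarily. Its value is $\mathrm{Opt}_{\rm roll}=\sum_jn_j\phi_j(b_j)$.

Since $y_{j+1}\ge(N_j-n_j)b_j$, the allowances never decrease and the final savings are non-negative. So the benchmark satisfies all constraints in expectation, and $\mathrm{Opt}_{\rm roll}\ge\mathrm{Opt}_{\rm pace}$. We measure performance by the analogue of pacing regret,
$$\mathrm{reg}:=\max\{0,\ \mathrm{Opt}_{\rm roll}-\mathrm{Rew},\ V_1(T),\dots,V_d(T)\}.$$

*Remark 2.1.* The benchmark does not need to know when the next switch comes. It can equivalently re-solve in every round, keeping its solution as long as that solution is optimal. Indeed, playing $D_j^*$ leaves the allowances of tight constraints unchanged and relaxes only the slack ones, so $D_j^*$ stays optimal throughout $I_j$. An algorithm that is told the current distribution can therefore follow the benchmark, and attain $\mathbb E[\mathrm{reg}]=O(\sqrt T)$ for constant $d$.

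**Definition 2.2.** An instance is *$L$-stable*, $L\ge1$, if for all $j$, all $\varepsilon\ge0$ and all $D$,
$$\bar r_j(D)\ge\phi_j(b_j)-\varepsilon\ \text{ and }\ \bar g_j(D)\le b_j+\varepsilon\mathbf 1\quad\Longrightarrow\quad\|\bar g_j(D)-\bar g_j(D_j^*)\|\le L\varepsilon .$$

By Hoffman's (1952) error bound, some finite $L$ works whenever the optimal consumption vectors are unique.

## 3 Minimax regret against the rollover benchmark

Consider non-contextual instances with four arms, one of them null. All $d$ constraints are packing constraints, consumptions lie in $[0,1]$, and $B=T/4$. The null arm gives $\rho=1/4$, so pacing regret $\tilde O(\sqrt{ST})$ is attainable. Let $\mathfrak R_d(T,S,L)$ be the minimax value of $\mathbb E[\mathrm{reg}]$ over such instances that are $L$-stable and have at most $S$ switches.

**Theorem 3.1.** *Fix $d\ge2$ and let $L\ge2^{18}$.*

*(a) Fix $S\ge1$. If $d\ge3$, then*
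$$\mathfrak R_d(T,S,L)=\tilde\Theta\big(\min\{L^S\sqrt T,\ T\}\big),$$
*where the hidden factors do not depend on $L$. If $d=2$, the same upper bound holds, and the lower bound holds after division by $L$.*

*(b) Fix $L$ and let $S=\lceil\log_2T\rceil$. For some $c=c(d)>0$ and all sufficiently large $T$,*
$$T^{1-800/L}\le\mathfrak R_d(T,S,L)\le T^{1-c/L}.$$

*The lower bounds hold even if the algorithm knows the switch times and observes the outcomes of all arms.*

We have not optimized the constants. Without stability, a much simpler example already rules out vanishing regret.

**Proposition 3.2.** *Let $T$ be even, $d=2$, $K=3$ and $B=T/2$. Every algorithm has $\mathbb E[\mathrm{reg}]\ge T/20$ on some instance with a null arm and one switch.*

*Proof.* We define instances $s\in\{1,2\}$ with packing constraints. Arm $0$ is null. In the first half, arm $a\in\{1,2\}$ consumes $1/2$ unit of resource $a$ only. Its reward is Bernoulli, with mean $1/2+\xi$ if $a=s$ and $1/2$ otherwise. In the second half, one arm turns a unit of resource $3-s$ into a unit of reward, and the others are null.

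The benchmark plays arm $s$ first, so it earns $(1/2+\xi)T/2+T/2$. Let $k_a$ count the algorithm's plays of arm $a$ in the first half. Its reward in the second half is $T/2-k_{3-s}/2+V_{3-s}(T)$. Hence
$$2\,\mathbb E_s[\mathrm{reg}]\ge\mathbb E_s[k_0+k_{3-s}]/2=(T/2-\mathbb E_s[k_s])/2 .$$
As $\xi\to0$, the two laws of the first half converge to a common law, under which $\min_s\mathbb E[k_s]\le T/4$. Take $\xi>0$ small enough. ∎

This example relies on a near-tie between two arms. Theorem 3.1 shows that excluding near-ties does not remove the difficulty.

## 4 Analysis of the lower bound

We prove a more general statement. Its parameter $\theta$ is roughly the fraction of the remaining time that each interval takes.

**Theorem 4.1.** *Let $d\in\{2,3\}$, $S\ge1$, $\theta\in(0,1/4]$ and $L\ge128/\theta$. Suppose that*
$$\Gamma:=\min\big\{(L\theta/64)^S\sqrt T,\ \ \theta e^{-4\theta S}\,T\big\}\ \ge\ 2^{10}\sqrt T .$$
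*Then there are two $L$-stable instances as in Section 3, with the same $S$ switch times, such that every algorithm, even with full feedback, satisfies on one of them*
$$\Pr\big[\mathrm{reg}\ge2^{-13}\,\Gamma/L^{3-d}\big]\ge1/4 .$$

The lower bound in Theorem 3.1(a) follows with $\theta=1/4$. For part (b), take $\theta=128/L$, which gives $\Gamma\ge(64/L)\,T^{1-740/L}$. For $d>3$, add resources that no arm consumes.

### 4.1 Two building blocks

Since $B=T/4$, net consumptions must lie in $[-1/4,3/4]$, and the null arm has net consumption $-\frac14\mathbf 1$. Any arm not described below is a copy of the null arm.

Put $A=L/32$ and $\kappa=1/(8A)$, and note that $A\theta\ge4$. For $i\in[d]$, let $v^{(i)}\in\mathbb R^d$ have entry $\kappa$ in coordinate $i$ and entry $1/8$ in coordinate $i+1$. If $d=3$, it also has entry $-1/8$ in coordinate $i+2$. Indices are cyclic. Define the *reference price*
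$$\mu:=\frac{\kappa}{4\,(\mathbf 1\cdot v^{(i)})}=\begin{cases}1/4,&d=3,\\ 1/(4A+4),&d=2.\end{cases}$$

A *lever* on resource $i$ with center $\chi\in[-\frac18,\frac18]^d$ is an environment with two *active* arms. They have rewards $\frac12\pm\frac\kappa4$ and mean net consumptions $\chi\pm v^{(i)}$. For $u\in[-1,1]$, *mixture $u$* plays them with probabilities $(1\pm u)/2$.

**Lemma 4.2.** *Let $u^*\in[-1,1]$, and suppose that $\chi+u^*v^{(i)}\le b$ with equality in coordinate $i$. Then mixture $u^*$ is optimal for the lever with allowance $b$, and this linear program satisfies Definition 2.2.*

*Proof.* Let $r^*,g^*$ be the reward and net consumption of mixture $u^*$. Consider any distribution over arms. Let $\nu$ be its mass on null arms, and let $u$ be the difference of its masses on the two active arms. Its reward and net consumption are
$$r=\tfrac{1-\nu}2+\tfrac{\kappa u}4,\qquad g=\chi+uv^{(i)}-\nu\,(\chi+\tfrac14\mathbf 1).$$
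Therefore
$$r-\tfrac14g_i=r^*-\tfrac14b_i-\nu\big(\tfrac7{16}-\tfrac14\chi_i\big)\le r^*-\tfrac14b_i-\tfrac\nu4 .$$
If $g_i\le b_i$, then $r\le r^*$, which proves optimality.

Now suppose that $r\ge r^*-\varepsilon$ and $g_i\le b_i+\varepsilon$. The same inequality gives $\nu\le5\varepsilon$. The formula for $g_i$ gives $\kappa(u-u^*)\le\varepsilon+\frac38\nu\le4\varepsilon$. The formula for $r$ gives $\kappa(u-u^*)\ge-4\varepsilon$. Hence
$$\|g-g^*\|\le\tfrac18|u-u^*|+\tfrac38\nu\le(4A+2)\varepsilon\le L\varepsilon.\qquad∎$$

A *market* with prices $p\in[\mu/2,3\mu/2]^d$ is an environment with one arm for each $i\in[d]$. This arm consumes one unit of resource $i$ only, and yields reward $p_i$. Every arm of a market, including the null arm, satisfies $r=p\cdot(g+\frac14\mathbf 1)$.

**Lemma 4.3.** *If $0\le b\le\frac1{12}\mathbf 1$, then the optimal net consumption in a market with allowance $b$ equals $b$, and this linear program satisfies Definition 2.2.*

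*Proof.* The probabilities $b_i+1/4$ sum to at most $1$ and give net consumption $b$, which is optimal because $p>0$. Suppose that $p\cdot(g-b)\ge-\varepsilon$ and $g-b\le\varepsilon\mathbf 1$. Then $p_i(g_i-b_i)\ge-(1+3\mu)\varepsilon\ge-2\varepsilon$ for each $i$. So $\|g-b\|\le4\varepsilon/\mu\le16(A+1)\varepsilon\le L\varepsilon$. ∎

### 4.2 Proof of Theorem 4.1

The two instances are indexed by a hidden sign $s\in\{+1,-1\}$. Each consists of $S$ levers followed by a market. There are four steps.

**Step 1 (parameters).** Set $n_j=\lceil\theta N_j\rceil$ for $j\le S$. By assumption $\theta e^{-4\theta S}T\ge1$. Using $1-2\theta\ge e^{-4\theta}$, induction on $j$ gives
$$\theta\le\theta_j\le2\theta\le\tfrac12,\qquad N_{j+1}\ge e^{-4\theta j}\,T\qquad(j\le S).$$

We will arrange that the benchmark's savings in instance $s$ are $N_j\bar b_j+s\delta_j$ for $j\ge2$. Fix $\xi>0$, to be chosen below. Start from $\bar b_1=0$ and $\delta_1=\xi T\,\mathbf e_1$, where $\mathbf e_i$ is the $i$-th unit vector. Write $m_j=\|\delta_j\|$. For $j\le S$, let $i_j$ be the first coordinate with $|\delta_{j,i_j}|=m_j$, and set
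$$v_j=v^{(i_j)},\qquad u_j=\frac{\delta_{j,i_j}}{\kappa N_j},\qquad\tau_j=\frac{(A+1)m_j}{N_j},\qquad\chi_j=\bar b_j-\tau_j(\mathbf 1-\mathbf e_{i_j}),$$
$$\bar b_{j+1}=\bar b_j+\frac{n_j}{N_{j+1}}\,\tau_j(\mathbf 1-\mathbf e_{i_j}),\qquad\delta_{j+1}=\begin{cases}\theta_1\delta_1-n_1u_1v_1,&j=1,\\ \delta_j-n_ju_jv_j,&j\ge2.\end{cases}$$
Since $\|n_ju_jv_j\|=A\theta_jm_j$ and $A\theta\ge4$,
$$2m_j\ \le\ \tfrac12A\theta\,m_j\ \le\ m_{j+1}\ \le\ (A+1)\,m_j.\tag{4.1}$$

All $\delta_j$ and $\tau_j$ are proportional to $\xi$. Choose the largest $\xi\le1/(32\sqrt T)$ such that $\tau_S\le1/64$. There are two cases.

- If $\xi=1/(32\sqrt T)$, then (4.1) gives $m_{S+1}\ge(L\theta/64)^S\sqrt T/32$.
- Otherwise $\tau_S=1/64$, and $m_{S+1}\ge\frac12A\theta\cdot N_S/(64(A+1))\ge\theta N_S/256$.

In both cases,
$$m_{S+1}\ge\Gamma/256\ge4\sqrt T.\tag{4.2}$$

By (4.1), $\tau_{j+1}\ge2\tau_j$, so $\sum_{j\le S}\tau_j\le1/32$. Using $n_j\le N_{j+1}$, we obtain
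$$0\le\bar b_j\le\tfrac1{32}\mathbf 1,\quad\|\chi_j\|\le\tfrac1{32},\quad|u_j|\le8\tau_j\le1,\quad\xi\le\tau_1\le\tfrac1{64},\quad\frac{m_{S+1}}{N_{S+1}}\le2\tau_S\le\tfrac1{32}.\tag{4.3}$$

**Step 2 (the instances and their benchmarks).** For $j\le S$, interval $I_j$ is the lever on resource $i_j$ with center $\chi_j$. Outcomes are deterministic, with one exception. In each round $t\in I_1$, a random number $\omega_t\in\{-\frac18,\frac18\}$ with mean $-s\xi$ is added to both active arms' consumption of resource $1$. So the true center in $I_1$ is $\chi_1-s\xi\mathbf e_1$.

Choose a signed unit vector $f=\pm\mathbf e_i$ with $f\cdot\delta_{S+1}=m_{S+1}$. Interval $I_{S+1}$ is the market with prices
$$p^s=\mu\,(\mathbf 1+\tfrac s2f).$$
By (4.3), all consumptions lie in $[0,1]$. Before the last interval, the two instances differ only in the law of the $\omega_t$.

We claim that in instance $s$ the benchmark plays mixture $su_j$ in $I_j$ for $j\le S$, and that its savings are
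$$y^s_j=N_j\bar b_j+s\delta_j\qquad(2\le j\le S+1).\tag{4.4}$$
The key inequality is
$$\chi_j+su_jv_j\le\bar b_j+s\delta_j/N_j,\quad\text{with equality in coordinate }i_j.\tag{4.5}$$
The equality is the definition of $u_j$. In every other coordinate, the left side minus $\bar b_j$ is at most $-\tau_j+|u_j|/8=-m_j/N_j$, as required.

For $j=1$, (4.5) reads $(\chi_1-s\xi\mathbf e_1)+su_1v_1\le0$. So Lemma 4.2 applies with the true center and allowance $0$. The resulting savings are
$$y_2^s=-n_1(\chi_1-s\xi\mathbf e_1+su_1v_1)=N_2\bar b_2+s\delta_2 .$$
For $j\ge2$, the right side of (4.5) is the benchmark's allowance, by induction. So Lemma 4.2 applies again, and
$$y^s_{j+1}=N_j\bar b_j+s\delta_j-n_j(\chi_j+su_jv_j)=N_{j+1}\bar b_{j+1}+s\delta_{j+1}.$$
This proves the claim. By (4.3) the final allowance is at most $\frac1{16}\mathbf 1$, so Lemma 4.3 applies to the market. In particular, both instances are $L$-stable.

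**Step 3 (no history is good for both instances).** Let $X$ be the algorithm's reward in the first $S$ intervals, and let $Y=-\sum_{t\notin I_{S+1}}g_t$ be its savings. Let $X^s$ and $y^s=y^s_{S+1}$ be the same quantities for the benchmark in instance $s$. Define
$$G^s:=X^s-X+p^s\cdot(y^s-Y).$$
In the market, the benchmark's total net consumption is $y^s$, and the algorithm's is $Y+V(T)$. Also $\|p^s\|_1\le1$. So in instance $s$,
$$G^s=(\mathrm{Opt}_{\rm roll}-\mathrm{Rew})+p^s\cdot V(T)\le2\,\mathrm{reg}.\tag{4.6}$$

Now value each outcome at the reference price, as $r-\mu\,\mathbf 1\cdot g$. Apart from the noise $\omega_t$, both active arms of $I_j$ have the same value $h_j=\frac12-\mu\,\mathbf 1\cdot\chi_j$, by the definition of $\mu$. The null arm has value $\mu d/4\le3/16<h_j$. Let $H=\sum_{j\le S}n_jh_j$, and let $M$ be the sum of $\omega_t$ over the rounds of $I_1$ in which the algorithm plays an active arm. Then
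$$X+\mu\,\mathbf 1\cdot Y\le H-\mu M,\qquad X^s+\mu\,\mathbf 1\cdot y^s=H+s\mu n_1\xi .$$
By (4.4), $y^+-y^-=2\delta_{S+1}$. Hence every history of the first $S$ intervals satisfies
$$G^++G^-=\sum_{s}\big[X^s-X+\mu\,\mathbf 1\cdot(y^s-Y)\big]+\tfrac\mu2\,f\cdot(y^+-y^-)\ \ge\ \mu\,(2M+m_{S+1}).\tag{4.7}$$

**Step 4 (the sign is undetectable).** Let $P^s$ be the joint law of the algorithm's random seed and the $\omega_t$ in instance $s$. The variables $X,Y,M$ are the same functions of these in both instances. Each $\omega_t$ is a coin with probabilities $\frac12\pm4\xi$, and contributes at most $256\xi^2$ to the KL divergence. The total is at most $1/4$, so by Pinsker's inequality the total variation distance between $P^+$ and $P^-$ is at most $1/\sqrt8$.

Under $P^+$, the sum $M$ is a martingale of variance at most $T/64$ plus a drift of absolute value at most $\xi T\le\sqrt T/32$. Chebyshev's inequality gives $P^+[M\ge-\sqrt T]\ge31/32$. On this event, (4.2) and (4.7) imply that at least one of the events $\mathcal E^s=\{G^s\ge\mu m_{S+1}/4\}$ occurs. Therefore
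$$P^+[\mathcal E^+]+P^-[\mathcal E^-]\ge\tfrac{31}{32}-\tfrac1{\sqrt8}>\tfrac12 .$$
So for some $s$, (4.6) gives $\mathrm{reg}\ge\mu m_{S+1}/8\ge2^{-11}\mu\Gamma$ with probability at least $1/4$. Finally, $\mu=1/4$ if $d=3$, and $\mu\ge4/L$ if $d=2$. ∎

*Remark 4.4.* Extra data helps little. Suppose the algorithm receives $n$ free samples of each environment when that environment begins. The same proof works with $\xi\le1/(32\sqrt{T+n})$, which replaces $\sqrt T$ by $T/\sqrt{T+n}$ in the first term of $\Gamma$. Cancelling the factor $(L\theta/64)^S$ in this way takes exponentially many samples in $S$.

## 5 Upper bounds via regression oracles

We return to general CBwLC, with contexts and both kinds of constraints. In Sections 5 and 6, the constants in $O(\cdot)$ depend only on $d$ and $\rho$.

Following Slivkins et al., we use online regression oracles. Before each round they output estimates $\hat r_t(x,a)\in[0,1]$ and $\hat g_{t}(x,a)\in[-2,2]^d$ of the current mean outcomes. For each of the $d+1$ components, we assume that the squared estimation errors at $(x_t,a_t)$, summed over $t$, have expectation at most a known $U\ge1$.

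For example, one can run Vovk's (1998) algorithm over all sequences of regression functions with $S$ switches. This gives $U=O((S+1)\log(T|\mathcal F|))$ for a finite realizable class $\mathcal F$. Without contexts, discretizing the means gives $U=O(K(S+1)\log T)$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Let $\mathrm{err}_t$ be the $\mathbb E_t$-expectation of the sum of the $d+1$ squared errors in round $t$, so that $\mathbb E\sum_t\mathrm{err}_t\le(d+1)U$.

### 5.1 A primal-dual algorithm with rising targets

The algorithm keeps a target $\beta_t$ for its net consumption and a queue $z_t$ of consumption above the target. Underspending first drains the queue. Whatever is left raises the target.

> **Algorithm 1.** Set $\eta=1/\sqrt T$, $\Lambda=1/\rho$, $\gamma=\sqrt{KT/U}$ and $\beta_1=z_1=0\in\mathbb R^d$. In each round $t$:
> 1. Let $\lambda_t$ be the projection of $\eta z_t$ onto the Euclidean ball of radius $\Lambda$.
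> 2. Observe $x_t$, and let $\hat\ell(a)=\hat r_t(x_t,a)-\lambda_t\cdot\hat g_t(x_t,a)$.
> 3. Draw $a_t$ from $p_t(a)=1/\big(\nu+2\gamma(\max_{a'}\hat\ell(a')-\hat\ell(a))\big)$, where $\nu$ normalizes $p_t$.
> 4. Observe the outcome, update the oracles, and let $w_t=z_t+g_t-\beta_t$.
> 5. Set $z_{t+1}=[w_t]_+$ and, if $t<T$, set $\beta_{t+1}=\beta_t+[-w_t]_+/(T-t)$.

Step 3 is the inverse gap weighting of SquareCB. For every $\ell\in\mathbb R^K$ it satisfies
$$\max_a\ell(a)-\sum_ap_t(a)\ell(a)\le K/\gamma+\gamma\sum_ap_t(a)(\ell(a)-\hat\ell(a))^2$$
(Foster and Rakhlin, 2023, Proposition 9). Apply this to the true Lagrangian, use Cauchy–Schwarz, and average over $x_t$. For $t\in I_j$ and every $D$, we get
$$\mathbb E_t[r_t-\lambda_t\cdot g_t]\ \ge\ \bar r_j(D)-\lambda_t\cdot\bar g_j(D)-\Delta_t,\tag{5.1}$$
where $\Delta_t=K/\gamma+\gamma(1+\Lambda^2)\,\mathrm{err}_t$.

### 5.2 Provable guarantees for Algorithm 1

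**Theorem 5.1.** *Let $R=\sqrt{(KU+\log T)\,T}$. There is $C=C(d,\rho)$ such that on every $L$-stable instance with $S$ switches, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{reg}]\le C\cdot\min\Big\{(CL)^S R,\ \ L(S+1)^2\,T\,(R/T)^{1/(CL)}\Big\}.$$
*On every instance, stable or not, its expected pacing regret is $O(R)$.*

The algorithm knows neither $L$ nor the switch times. In both parts of Theorem 3.1 we have $R=\tilde O(\sqrt T)$, so the upper bounds there follow.

### 5.3 Proof of Theorem 5.1

Let $Y_t=-\sum_{t'<t}g_{t'}$ be the algorithm's savings. Step 5 and induction give
$$(T-t+1)\,\beta_t=Y_t+z_t\quad(t\le T),\qquad V(T)=w_T\le z_{T+1}.\tag{5.2}$$
Write $\beta^j,Y^j,z^j$ for the values in the first round of $I_j$. Let
$$Q=\textstyle\sum_t\Delta_t+\sqrt{T\log T},\qquad\text{so that}\qquad\mathbb E[Q]=O(R).$$

Consider the sums of $r_t$, of $g_{t,i}$ and of $r_t-\lambda_t\cdot g_t$ over all ranges of consecutive rounds. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$ each is within $O(\sqrt{T\log T})$ of the corresponding sum of conditional expectations. We work on this event. Its complement contributes at most $2$ to the expected regret.

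The following lemma uses nothing about Step 3 except (5.1) with $\Delta_t\ge0$.

**Lemma 5.2.**

*(a) $\|z_t\|=O(Q)$ for all $t\le T+1$. In particular, $V_i(T)\le O(Q)$.*

*(b) $\sum_{t\in I_j}r_t\ge n_j\phi_j(\beta^j)-O(Q)$ for all $j$, and $\mathrm{Rew}\ge\mathrm{Opt}_{\rm pace}-O(Q)$.*

*(c) $\sum_{t\in I_j}g_t\le n_j\beta^j+O(Q)\mathbf 1$ for all $j\le S$.*

*Proof.* Let $\Psi(z)=\eta\|z\|_2^2/2$ if $\|z\|_2\le\Lambda/\eta$, and $\Psi(z)=\Lambda\|z\|_2-\Lambda^2/(2\eta)$ otherwise. This function increases with $\|z\|_2$, its gradient is $\eta$-Lipschitz, and $\nabla\Psi(z_t)=\lambda_t$. Let $\beta_t'=\min(\beta_t,2\cdot\mathbf 1)$. Then
$$\Psi(z_{t+1})\le\Psi(z_t+g_t-\beta_t')\le\Psi(z_t)+\lambda_t\cdot(g_t-\beta_t')+8d\eta .$$
Sum over $t_0\le t<t_1$ and apply (5.1). Let $j(t)$ index the interval containing $t$. For arbitrary distributions $D_t$,
$$\Psi(z_{t_1})-\Psi(z_{t_0})\le\sum_{t_0\le t<t_1}\Big[r_t-\bar r_{j(t)}(D_t)+\lambda_t\cdot\big(\bar g_{j(t)}(D_t)-\beta_t'\big)\Big]+O(Q).\tag{5.3}$$

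(a) Suppose that $\|z_{t_1}\|_2>\Lambda/\eta$. Let $t_0$ be the earliest round such that $\|z_t\|_2>\Lambda/\eta$ for all $t\in[t_0,t_1]$. Then $\|z_{t_0}\|_2\le\Lambda/\eta+2\sqrt d=O(Q)$. Take $D_t$ from Slater's condition. Since $\|\lambda_t\|_1\ge\Lambda$, each term of the sum in (5.3) is at most $1-\rho\Lambda=0$. So $\Lambda(\|z_{t_1}\|_2-\|z_{t_0}\|_2)\le O(Q)$.

(b) Take $D_t$ optimal for $\mathrm{LP}_{j(t)}(\beta_t)$, so that $\bar g_{j(t)}(D_t)\le\beta'_t$. By (5.3) and part (a),
$$\sum_{t_0\le t<t_1}\big(\phi_{j(t)}(\beta_t)-r_t\big)\le\Psi(z_{t_0})+O(Q)=O(Q).$$
Both claims follow because $\beta_t$ is non-negative and non-decreasing.

(c) By (5.2) and $\beta^{j+1}\ge\beta^j$,
$$\sum_{t\in I_j}g_t=Y^j-Y^{j+1}=N_j\beta^j-z^j-N_{j+1}\beta^{j+1}+z^{j+1}\le n_j\beta^j+z^{j+1}.\qquad∎$$

Parts (b) and (c) both refer to the target at the *start* of the interval. So we need to invoke stability only once per interval, however the target moves inside it.

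Let $F_j=\|Y^j-y_j\|$, so that $F_1=0$. By (5.2) and Lemma 5.2(a),
$$n_j\|\beta^j-b_j\|\le\theta_jF_j+O(Q).$$
By Lemma 5.2(b) and (2.1), the reward lost in $I_j$ satisfies
$$n_j\phi_j(b_j)-\sum_{t\in I_j}r_t\le O(Q+\theta_jF_j).\tag{5.4}$$

Let $\bar D_j$ be the average of the distributions over policies that the algorithm plays in $I_j$. For $j\le S$, (5.4) and Lemma 5.2(c) show that $\bar D_j$ satisfies the premise of Definition 2.2 with $n_j\varepsilon=O(Q+\theta_jF_j)$. So the algorithm's net consumption in $I_j$ is within $Ln_j\varepsilon+O(Q)$ of the benchmark's. For some $C_0=C_0(d,\rho)\ge1$, therefore,
$$F_{j+1}\le(1+C_0L\theta_j)\,F_j+C_0LQ.\tag{5.5}$$

Since $\theta_j\le1$, induction gives $F_j\le(3C_0L)^{j-1}Q$. Summing (5.4) over $j\le S+1$ and taking expectations proves the first bound.

For the second bound, we may assume that $R\le T$. Since $\theta_j\le\ln(N_j/N_{j+1})$ for $j\le S$, (5.5) gives
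$$F_j\le C_0LSQ\,(T/N_j)^{C_0L}.$$
Fix a threshold $N\le T$. The intervals with $N_j\le N$ have total length at most $N$. Apply (5.4) to the others:
$$\mathbb E[\mathrm{reg}]\le N+O\big(L(S+1)^2R\,(T/N)^{C_0L}\big).$$
Now take $N=T(R/T)^{1/(C_0L+1)}$. The bound on pacing regret follows from Lemma 5.2(a,b). ∎

## 6 A single resource

With $d=1$, one difficulty remains. Testing a costly arm uses budget that the benchmark may be saving.

**Proposition 6.1.** *Let $T$ be even, $d=1$, $K=3$ and $B=T/2$, with a packing constraint and a null arm. Suppose an algorithm has $\mathbb E[\mathrm{reg}]\le R_0\le T/64$ on all instances without switches. Then $\mathbb E[\mathrm{reg}]=\Omega(\min\{T,(T/R_0)^2\})$ on some instance with one switch. In particular, the minimax regret is $\Omega(T^{2/3})$.*

*Proof.* Let $\varepsilon=16R_0/T$. Besides the null arm there is a free arm, with reward $\frac12+\frac\varepsilon2$ and no consumption. There is also a costly arm, with consumption $\frac12$ and a Bernoulli reward.

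In instance $\mathcal I'$, the costly arm has mean $\frac12+\varepsilon$ and there are no switches. In instance $\mathcal I$, it has mean $\frac12$ during the first half. In the second half of $\mathcal I$, one arm turns a unit of resource into a unit of reward, and the others are null.

Let $k$ count the plays of the costly arm in the first half. As in Proposition 3.2, $2\,\mathbb E_{\mathcal I}[\mathrm{reg}]\ge\mathbb E_{\mathcal I}[k]/2$. Suppose that $\mathbb E_{\mathcal I}[k]\le\min\{T/8,\,1/(32\varepsilon^2)\}$. The KL divergence between the two laws of the first half is at most $4\varepsilon^2\,\mathbb E_{\mathcal I}[k]\le1/8$. By Pinsker's inequality, $\mathbb E_{\mathcal I'}[k]\le T/4$. Then $\mathbb E_{\mathcal I'}[\mathrm{reg}]\ge\frac\varepsilon2\cdot\frac T4=2R_0$, a contradiction. ∎

In instance $\mathcal I$, the rollover benchmark exceeds the pacing benchmark by $T/4$. The next theorem shows that such gains can be collected with vanishing regret.

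**Theorem 6.2.** *Let $d=1$.*

*(a) On $L$-stable instances, Algorithm 1 has $\mathbb E[\mathrm{reg}]=O\big((S+1)\,LR\log T\big)$.*

*(b) With a different rule in Step 3, it has $\mathbb E[\mathrm{reg}]=\tilde O\big((S+1)(KU)^{1/3}T^{2/3}\big)$ on all instances.*

*Proof.* We work on the event from Section 5.3. Call an interval $j\le S$ *slack* if $\bar g_j(D_j^*)<b_j$. In this case $D_j^*$ maximizes reward without constraints. Suppose that for some $W\ge0$, every slack interval satisfies
$$\textstyle\sum_{t\in I_j}g_t\le n_j\,\bar g_j(D_j^*)+W.\tag{6.1}$$
Let $F_j'=N_j[b_j-\beta^j]_+$. If $j$ is not slack, then $b_{j+1}=b_j$, so $F'_{j+1}\le F'_j$. If $j$ is slack, then (5.2) and (6.1) give
$$N_{j+1}(b_{j+1}-\beta^{j+1})\le y_{j+1}-Y^{j+1}\le y_j-Y^j+W\le F'_j+z^j+W.$$
Hence $F'_j\le S\,(W+O(Q))$ for all $j$.

By Lemma 5.2(b), (2.1) and the monotonicity of $\phi_j$, the reward lost in $I_j$ is $O(Q+\theta_jF'_j)$. Since $\sum_j\theta_j\le1+\ln T$,
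$$\mathrm{reg}=O\big((S+1)(W+Q)\log T\big).\tag{6.2}$$
It remains to establish (6.1).

(a) If $\beta^j\le\bar g_j(D_j^*)$, then (6.1) follows from Lemma 5.2(c). Otherwise $\phi_j(\beta^j)=\phi_j(b_j)$, so $\bar r_j(\bar D_j)\ge\phi_j(b_j)-\varepsilon$ with $\varepsilon=O(Q/n_j)$. For small $\alpha>0$, the mixture $(1-\alpha)D_j^*+\alpha\bar D_j$ is feasible for $\mathrm{LP}_j(b_j)$ and within $\alpha\varepsilon$ of optimal. Applying stability to this mixture gives $|\bar g_j(\bar D_j)-\bar g_j(D_j^*)|\le L\varepsilon$. So (6.1) holds with $W=O(LQ)$.

(b) Let $\varepsilon=(KU/T)^{1/3}$. We may assume that $\varepsilon\le1/2$. Rescale the Lagrangian and the net consumption affinely into $[0,1]$, and use the distribution from Lemma A.1 in Step 3. Then (5.1) holds with
$$\Delta_t=O\big(\varepsilon\log(1/\varepsilon)+K\,\mathrm{err}_t/\varepsilon^2\big),\qquad\text{so}\qquad\mathbb E[Q]=\tilde O\big((KU)^{1/3}T^{2/3}\big).$$

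In each context, let $a^*$ have the least mean net consumption among the maximizers of the true Lagrangian. Since $\lambda_t\ge0$, its mean net consumption is at most that of any reward-maximizing arm. On a slack interval, $D_j^*$ plays only reward-maximizing arms. So Lemma A.1 gives $\mathbb E_t[g_t]\le\bar g_j(D_j^*)+O(\Delta_t)$ there, and (6.1) holds with $W=O(Q)$.

In both parts, take expectations in (6.2). ∎

## 7 Conclusions and open questions

A benchmark that never looks ahead need not be learnable. The $\sqrt{ST}$ guarantee for pacing also depends on the benchmark forgetting its unspent budget. Once that budget rolls over, each switch can multiply the regret by the condition number, and $\log T$ switches bring the exponent of $T$ within $\Theta(1/L)$ of $1$.

Three questions remain. For two resources, our bounds differ by one factor of $L$. For one resource, we have not determined the optimal dependence on $S$ and $L$. Finally, it is open whether some other rule for reusing unspent budget recovers a useful part of the gain at polynomial cost in $S$.

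## Appendix A: Details for the proof of Theorem 6.2

For a distribution $p$ over arms and a vector $\ell\in\mathbb R^K$, write $\ell(p)=\sum_ap(a)\ell(a)$.

**Lemma A.1.** *Given $\varepsilon\in(0,1/2]$ and $\hat\ell,\hat c\in[0,1]^K$, one can compute a distribution $p$ such that for all $\ell,c\in[0,1]^K$ and every maximizer $a^*$ of $\ell$,*
$$\max\{\ell(a^*)-\ell(p),\ c(p)-c(a^*)\}\le O\big(\varepsilon\log(1/\varepsilon)+K\,\mathrm{err}/\varepsilon^2\big),$$
*where $\mathrm{err}=\sum_ap(a)\big[(\ell(a)-\hat\ell(a))^2+(c(a)-\hat c(a))^2\big]$.*

*Proof.* Let $\mathrm{gap}(a)=\max_{a'}\hat\ell(a')-\hat\ell(a)$. For each integer $k\ge0$, let $a_k$ minimize $\hat c$ among the arms with gap at most $k\varepsilon$, and let $q_k=\hat c(a_k)$. Take the least $k$ such that
$$q_k-q_{k+1}\le2(q_{k+1}-q_{k+2})+\varepsilon .$$
While this inequality fails, the successive differences exceed $\varepsilon$ and at least halve. So $k\le1+\log_2(1/\varepsilon)$. The *base mixture*, with weight $\frac13$ on $a_k$ and $\frac23$ on $a_{k+2}$, has estimated cost at most $q_{k+1}+\varepsilon/3$.

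Call an arm $a$ *cheap* if $\hat c(a)<q_{k+1}$. For a cheap arm, $h_a:=\mathrm{gap}(a)-k\varepsilon$ lies in $(\varepsilon,1]$. Give each cheap arm mass $\varepsilon/(4Kh_a)$, and give every other arm mass $\varepsilon/(4K)$. Put the remaining mass, which is at least $3/4$, on the base mixture. Then
$$\mathrm{gap}(p)\le(k+3)\varepsilon,\qquad\hat c(p)\le q_{k+1}+\varepsilon,\qquad p(a_k)\ge\tfrac14 .$$
Every arm has mass at least $\varepsilon/(4K)$. So every estimate is accurate to within
$$\sqrt{4K\,\mathrm{err}/\varepsilon}\le\varepsilon+K\,\mathrm{err}/\varepsilon^2.$$
This proves the bound on $\ell(a^*)-\ell(p)$. It also proves the bound on $c(p)-c(a^*)$ when $a^*$ is not cheap.

Finally, suppose that $a^*$ is cheap, and let $h=h_{a^*}$. Then $\hat\ell(a_k)-\hat\ell(a^*)\ge h$, whereas $\ell(a_k)\le\ell(a^*)$. So one of these two estimates errs by at least $h/2$. Both arms have mass at least $\varepsilon/(4Kh)$, which gives $\mathrm{err}\ge\varepsilon h/(16K)\ge\varepsilon^2/(16K)$. Hence $c(p)-c(a^*)\le1\le16K\,\mathrm{err}/\varepsilon^2$. ∎
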